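# A Short Proof of the Online Confidence Bound for Multinomial Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the online confidence bound of Lee & Oh (2025) for multinomial logistic (MNL) models, with the same estimator, step size and regularization. Existing proofs compare the estimator with a Gaussian mixture of MNL models, and then estimate a $d$-dimensional integral using self-concordance. We use no mixture and no third derivatives. Instead, we bound the one-step growth of the squared error by a log-likelihood ratio plus a squared gradient norm. The exponential moment of this quantity is a finite sum that takes one line to bound. The argument also allows a regularization parameter independent of the dimension $d$. On a localized search space, this reduces the radius from $\mathcal O(\sqrt{d\log t}+B\sqrt d)$ to $\mathcal O(\sqrt{d\log t}+B)$, where $B$ bounds the norm of the unknown parameter. Finally, we give a short derivation of the variance-dependent regret bound that rests on this result.

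## 1. Introduction

In a contextual MNL bandit, an agent repeatedly offers a set of at most $K$ items and observes which one, if any, a user picks. Optimistic algorithms need a confidence set for the parameter of the choice model. To keep the cost per round constant, they center this set at an online mirror descent (OMD) iterate.

Lee & Oh (2025, Theorem 4.2) proved that this iterate has error $\mathcal O(\alpha\sqrt{d\log(t/\delta)}+B\sqrt\lambda)$ in the norm of the accumulated Hessian. Here $\lambda$ is the regularization parameter, and $\alpha$ bounds the utility error over the search space. Their proof has four stages. It develops $\ell_\infty$ self-concordance from third derivatives, and reduces the error to losses at look-ahead iterates. It then applies Ville's inequality to a Gaussian mixture predictor. Last, it compares the mixture with the look-ahead iterate, through a lower bound on a Gaussian integral and two moment estimates. The last stage is the longest, and it forces $\lambda\gtrsim d$. This suggests two questions:

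- *Can the error of the OMD iterate be bounded directly, without a mixture?*
- *Must the regularization grow with the dimension?*

A direct analysis has one obstacle. The squared gradient norms are controlled by the Hessian at the *estimate* only if the choices are drawn from the *estimated* model. Under the true model, a naive comparison loses a factor exponential in $\alpha$. Our observation is that the error recursion already contains the log-likelihood ratio needed to change measure. If the two terms are kept in the same exponent, the loss disappears.

We make the following contributions:

- **A direct proof of the confidence bound** (Section 4.1). It consists of one deterministic inequality and one conditional expectation. The only probabilistic result quoted is Ville's inequality.
- **Dimension-free regularization.** Any $\lambda\ge\max\{\eta^2,64\eta\}$ suffices, where $\eta$ is the step size.
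- **A short regret analysis** (Section 4.2). We recover the regret bound for `OFU-MNL++`, with an exact identity in place of a second-order expansion of the revenue.

**Table 1.** Proofs of confidence bounds for the OMD estimator.

| Work | Model | Reference predictor | Concentration | Needs $\lambda\gtrsim d$ |
|---|---|---|---|---|
| Lee & Oh (2024) | MNL | Smoothed Gaussian mixture | Bernstein | Yes |
| Lee & Oh (2025) | MNL | Gaussian mixture | Ville | Yes |
| Zhang et al. (2025) | Generalized linear | Gaussian mixture | Ville | Yes |
| **This work** | MNL | One reweighted MNL model | Ville | No |

## 2. Related Work

**Online confidence bounds.** Zhang et al. (2016) and Jun et al. (2017) built confidence sets from the online Newton step of Hazan et al. (2007). Their guarantees depend on the worst-case curvature of the loss. Faury et al. (2022) removed this dependence for binary feedback. Zhang & Sugiyama (2023) and Lee & Oh (2024; 2025) handled multinomial feedback with Gaussian mixtures.

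The most streamlined earlier proof we know is the mix-loss analysis of Zhang et al. (2025) for generalized linear models, which Lee & Oh (2026) extend to discounted updates. Both keep the mixture and the requirement $\lambda\gtrsim d$. The radius $\mathcal O(\sqrt{d\log t}+B)$ was announced in the conference-program abstract of Lee & Oh (2025), but their published paper states $\mathcal O(\sqrt{d\log t}+B\sqrt d)$.

**Likelihood ratios and sequential prediction.** Applying Ville's inequality to a likelihood ratio is classical; see Emmenegger et al. (2023) and Clerico et al. (2025). Our martingale is such a ratio, for an MNL model reweighted by a function of the gradient norm. This predictor is a close relative of the *flattened leader* of Kotłowski et al. (2010), introduced for log-loss regret in exponential families. Evaluating the loss between the learner and the comparator is also a known device (van der Hoeven et al., 2023). To our knowledge, these ideas have not been used to bound the error of the OMD estimator.

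**Standard ingredients.** The expansion of the squared error and the log-determinant bound go back to Hazan et al. (2007). The Hessian comparison in Lemma A.1 is due to Lee & Oh (2025), with constant $3\sqrt2$ in place of $2$. We prove it by the perturbation argument of Holley & Stroock (1987). Our regret analysis uses the optimism argument of Agrawal et al. (2019) and the covariance bound of Lee & Oh (2025). We prove each of these ingredients below.

## 3. Preliminaries

**Notations.** We write $\|z\|_A^2=z^\top Az$ for $A\succeq0$, and $\mathcal W=\{w\in\mathbb R^d:\|w\|_2\le B\}$.

### 3.1. Problem Setting

In round $t\in[T]$, each item $i\in[N]$ has a feature $x_{ti}\in\mathbb R^d$ and a reward $r_{ti}$, possibly chosen adversarially. The outside option $0$ has $x_{t0}=0$ and $r_{t0}=0$. The agent offers $S_t\subseteq[N]$ with $|S_t|\le K$. For $i\in S_t\cup\{0\}$, let
$$
p_{ti}(w)=\frac{\exp(x_{ti}^\top w)}{\sum_{j\in S_t\cup\{0\}}\exp(x_{tj}^\top w)} .
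$$
Let $\mathcal F_t$ contain everything determined before the user's choice $c_t$. Then $\Pr[c_t=i\mid\mathcal F_t]=p_{ti}(w^\star)$ for a fixed unknown $w^\star$.

**Assumption 3.1** (Boundedness). We have $\|x_{ti}\|_2\le1$, $r_{ti}\in[0,1]$ and $w^\star\in\mathcal W$.

The loss is $\ell_t(w)=-\log p_{tc_t}(w)$. With $\bar x_t(w)=\sum_ip_{ti}(w)x_{ti}$, its derivatives are
$$
\nabla\ell_t(w)=\bar x_t(w)-x_{tc_t},\qquad G_t(w):=\nabla^2\ell_t(w)=\operatorname{Cov}_{i\sim p_t(w)}(x_{ti}).
$$
Put $|z|_t=\max_{i\in S_t\cup\{0\}}|x_{ti}^\top z|$. We will use freely that
$$
\|\nabla\ell_t(w)\|_2\le2,\qquad \|z\|_{G_t(w)}\le|z|_t\le\|z\|_2 .
$$

The expected revenue of an assortment and the regret are
$$
R_t(S)=\frac{\sum_{i\in S}e^{x_{ti}^\top w^\star}r_{ti}}{1+\sum_{i\in S}e^{x_{ti}^\top w^\star}},\qquad
\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{|S|\le K}R_t(S)-R_t(S_t)\Big).
$$

**Definition 3.2.** Let $\sigma_t^2=\operatorname{Var}_{i\sim p_t(w^\star)}(r_{ti})$. Let $\kappa>0$ be a lower bound on $p_{ti}(w)p_{t0}(w)$ over all rounds, assortments, offered items $i$ and $w\in\mathcal W$.

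## 4. Main Results

### 4.1. Online Confidence Bound without Mixtures

We study the estimator of Lee & Oh (2025). It starts from $w_1\in\mathcal W$ and $H_1=\lambda I_d$. In each round of a set $\mathcal T$ of update rounds, it receives a compact convex search space $\mathcal W_t$ and computes
$$
\begin{aligned}
w_t'&=\operatorname*{argmin}_{w\in\mathcal W_t}\|w-w_t\|_{H_t},\\
w_{t+1}&=\operatorname*{argmin}_{w\in\mathcal W_t}\ \langle\nabla\ell_t(w_t'),w\rangle+\frac1{2\eta}\|w-w_t'\|^2_{H_t+\eta G_t(w_t')},\\
H_{t+1}&=H_t+G_t(w_{t+1}).
\end{aligned}\tag{1}
$$
In other rounds, $w_{t+1}=w_t$ and $H_{t+1}=H_t$. Both $\mathcal W_t$ and the event $\{t\in\mathcal T\}$ are $\mathcal F_t$-measurable.

**Theorem 4.1** (Online confidence bound). *Let $\delta\in(0,1]$ and $\alpha>0$. Suppose that Assumption 3.1 holds and that, for every $t\in\mathcal T$,*
$$
w^\star\in\mathcal W_t,\qquad \sup_{w\in\mathcal W_t}|w-w^\star|_t\le\alpha. \tag{2}
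$$
*Let $\eta\ge\frac12+2\alpha$ and $\lambda\ge\max\{\eta^2,64\eta\}$. Then, with probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$
\|w_t-w^\star\|_{H_t}^2\le4B^2\lambda+2\eta\Big(1+\frac1\alpha\Big)\Big(\log\frac1\delta+260\,\eta d\log t\Big). \tag{3}
$$

Lee & Oh (2025) state their theorem with one step size and prove its first lemma with a slightly larger one. Theorem 4.1 covers both.

**Corollary 4.2** (Theorem 4.2 of Lee & Oh, 2025). *Under Assumption 3.1 and (2), each of the following bounds holds for all $t\ge1$ with probability at least $1-\delta$.*

*(i) For their stated parameters, $\eta=(1+3\sqrt2\alpha)/2$ and $\lambda=\max\{72\eta\alpha,144\eta d,2\}$,*
$$
\|w_t-w^\star\|_{H_t}\le 49\,(1+1/\alpha)^{3/2}\,\alpha\sqrt{d\log(t/\delta)}+2B\sqrt\lambda .
$$

*(ii) For the parameters in their appendix, $\eta=1+3\sqrt2\alpha/2$ and $\lambda\ge\max\{12\sqrt2\eta\alpha,144\eta d\}$,*
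$$
\|w_t-w^\star\|_{H_t}\le 51\,\eta\sqrt{d\log(t/\delta)}+2B\sqrt\lambda .
$$

*Proof.* In both cases, $\lambda/\eta\ge72+6\sqrt2\alpha\ge\max\{\eta,64\}$. The last term of (3) is at most $520\eta^2(1+1/\alpha)d\log(t/\delta)$. For (i), use $\eta^2\le\frac92(1+\alpha)^2$. For (ii), apply Theorem 4.1 with $\alpha+\frac14$ in place of $\alpha$. ∎

**Remark 4.3** (Conditions of Corollary 4.2). The original statement leaves two points implicit. First, $w^\star\in\mathcal W_t$ is required, and the original proof uses it too. Second, the constant in $\mathcal O(\alpha\sqrt{d\log(t/\delta)}+B\sqrt\lambda)$ is absolute only when $\alpha$ is bounded away from zero. Appendix D shows that neither point can be avoided.

**Discussion of Theorem 4.1.** For $\alpha=1/(3\sqrt2)$, we may take $\eta=1$ and $\lambda=64$. The radius is then $\mathcal O(\sqrt{d\log t+\log(1/\delta)}+B)$. For $\mathcal W_t=\mathcal W$ and $B\ge1$, we may take $\alpha=2B$, $\eta=\Theta(B)$ and $\lambda=\Theta(B^2)$. The radius is then $\mathcal O(B\sqrt{d\log(t/\delta)}+B^2)$, without the earlier term $B^{3/2}\sqrt d$. Our numerical constants are chosen for ease of checking, and are larger than those in the appendix of Lee & Oh (2025).

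**Proof sketch of Theorem 4.1.** The complete proof is in Appendices A and B.

**1) One-step inequality.** Let $m_t$ be the point a fraction $1/(1+\alpha)$ of the way from $w_t'$ to $w^\star$. By the optimality condition of (1) and convexity, the squared error grows by at most a fixed multiple of
$$
X_t=\ell_t(w^\star)-\ell_t(m_t)+16\eta\,\|\nabla\ell_t(w_t')\|^2_{H_t^{-1}} . \tag{4}
$$

**2) Change of measure.** In $\mathbb E[e^{X_t}\mid\mathcal F_t]$, the first two terms of (4) replace the true choice probabilities by those of $m_t$. These are within a factor $e^2$ of those of $w_t'$, whatever $\alpha$ is. Under $w_t'$, the second moment of the gradient equals the Hessian. Hence the expectation is at most $1+\mathcal O(\eta\operatorname{tr}(H_t^{-1}G_t))$. The traces sum to $\mathcal O(d\log t)$, and Ville's inequality finishes the proof.

### 4.2. Regret with Adaptive Warm-Up

The algorithm `OFU-MNL++` of Lee & Oh (2025) runs two copies of (1). The warm-up copy $(w_t^{\rm w},H_t^{\rm w})$ has $\alpha^{\rm w}=2B$ and $\eta^{\rm w}=\frac12+3\sqrt2B$. The main copy $(w_t,H_t)$ has $\alpha=1/(3\sqrt2)$ and $\eta=1$. We allow any $\lambda^{\rm w}$ and $\lambda$ admitted by Theorem 4.1.

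The algorithm takes two radii as inputs. We let $\zeta_t^2$ and $\beta_t^2$ be the right-hand side of (3) for the warm-up and main copies, respectively, with $\delta/2$ in place of $\delta$. Starting from $\mathcal W_1^{\rm w}=\mathcal W$, each round is of one of two types. Quantities not mentioned stay unchanged.

- **Warm-up.** If $\max_{i\in[N]}\|x_{ti}\|^2_{(H_t^{\rm w})^{-1}}\ge1/(72\zeta_t^2)$, offer a maximizing item alone and update the warm-up copy over $\mathcal W$. Set $\mathcal W^{\rm w}_{t+1}=\{w:\|w-w^{\rm w}_{t+1}\|_{H^{\rm w}_{t+1}}\le\zeta_{t+1}\}$.
- **Planning.** Otherwise, define $\tilde R_t$ like $R_t$, with $x_{ti}^\top w^\star$ replaced by $U_{ti}=x_{ti}^\top w_t+\beta_t\|x_{ti}\|_{H_t^{-1}}$. Offer a maximizer of $\tilde R_t$ and update the main copy over $\mathcal W_t^{\rm w}$.

**Theorem 4.4.** *Let $L=d\log(T+1)$. Under Assumption 3.1, with probability at least $1-\delta$,*
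$$
\mathrm{Reg}_T\le4\beta_T\sqrt{2L\sum_{t=1}^T\sigma_t^2}+\frac{(8\beta_T^2+144\zeta_T^2)L}{\kappa}.
$$

The proof is in Appendix C.

**Discussion of Theorem 4.4.** Take $B\ge1$ and suppress the dependence on $\delta$. The original choices $\lambda=144d$ and $\lambda^{\rm w}=\max\{12\sqrt2\eta^{\rm w}B,144\eta^{\rm w}d,2\}$ are admissible. They give the bound in Theorem 4.5 of Lee & Oh (2025):
$$
\mathrm{Reg}_T\lesssim\big(d\log T+Bd\sqrt{\log T}\big)\sqrt{\textstyle\sum_t\sigma_t^2}+\frac{B^3d^2\log^2T+B^4d\log T}{\kappa}.
$$
With the smallest admissible $\lambda$ and $\lambda^{\rm w}$, the term $Bd\sqrt{\log T}$ improves to $B\sqrt{d\log T}$, and $B^3d^2$ improves to $B^2d^2$.

## 5. Conclusion

The online confidence bound for MNL models follows from a one-step inequality and a change of measure over the possible choices. The Gaussian mixture of earlier proofs is unnecessary, and so is the dimension-dependent regularization that came with it.

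# Appendix

## A. Basic Properties of the MNL Hessian

**Lemma A.1** (Comparison). *For all $v,w\in\mathbb R^d$ and $i\in S_t\cup\{0\}$,*
$$
p_{ti}(v)\le e^{2|v-w|_t}p_{ti}(w),\qquad G_t(v)\preceq e^{2|v-w|_t}G_t(w).
$$

*Proof.* The numerator and the denominator of $p_{ti}$ each change by a factor of at most $e^{|v-w|_t}$. The second claim follows from the first, because $\|z\|^2_{G_t(v)}=\min_{b\in\mathbb R}\sum_ip_{ti}(v)(x_{ti}^\top z-b)^2$. ∎

**Lemma A.2** (Potential). *Let $\tau_s=\operatorname{tr}(H_s^{-1}G_s(w_{s+1}))$. If $\lambda\ge32$, then $\sum_{s\in\mathcal T,\,s<t}\tau_s\le\frac{33}{32}d\log t$.*

*Proof.* Each eigenvalue $\mu$ of $H_s^{-1}G_s(w_{s+1})$ lies in $[0,\frac1{32}]$, so $\mu\le(1+\mu)\log(1+\mu)\le\frac{33}{32}\log(1+\mu)$. Hence $\tau_s\le\frac{33}{32}\log(\det H_{s+1}/\det H_s)$. Sum over $s$, and use $H_1=\lambda I_d$ and $H_t\preceq\lambda tI_d$. ∎

## B. Proof of Theorem 4.1

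### B.1. Main Proof of Theorem 4.1

Set
$$
V_t=\|w_t-w^\star\|^2_{H_t},\qquad \gamma=\frac{\alpha}{1+\alpha},\qquad m_t=w^\star+\gamma(w_t'-w^\star),
$$
and define $X_t$ by (4). The points $w_t'$ and $m_t$ are $\mathcal F_t$-measurable. The following two lemmas are proved in Appendix B.2.

**Lemma B.1** (One-step inequality). *For $t\in\mathcal T$, we have $\|w_{t+1}-w_t'\|_2\le\frac1{32}$ and $V_{t+1}\le V_t+\frac{2\eta}\gamma X_t$.*

**Lemma B.2** (Change of measure). *For $t\in\mathcal T$, we have $Z_t:=\mathbb E[e^{X_t}\mid\mathcal F_t]\le1+252\,\eta\tau_t$, whichever choice $c_t$ occurs.*

The process $M_t=\prod_{s\in\mathcal T,\,s<t}e^{X_s}/Z_s$ is a nonnegative martingale with $M_1=1$. For any such process, Ville's inequality (Ville, 1939) states that $\Pr[\exists t:M_t\ge1/\delta]\le\delta$. Since $\lambda\ge64\eta\ge32$, Lemma A.2 applies. So, with probability at least $1-\delta$, for all $t$,
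$$
\sum_{s\in\mathcal T,\,s<t}X_s\le\log\frac1\delta+\sum_{s\in\mathcal T,\,s<t}\log Z_s\le\log\frac1\delta+260\,\eta d\log t .
$$
Summing Lemma B.1 and using $V_1\le4B^2\lambda$ gives (3). ∎

### B.2. Proofs of Lemmas for Theorem 4.1

Fix $t\in\mathcal T$. We drop the index $t$ where possible and write $u=w_t'$.

#### B.2.1. Proof of Lemma B.1

Let $g=\nabla\ell(u)$, $G=G(u)$, $z=u-w^\star$ and $\Delta=w_{t+1}-u$. Put
$$
a=\|z\|_G\le\alpha,\qquad h=\eta\|g\|_{H^{-1}}\le2\eta/\sqrt\lambda .
$$
The optimality condition for $w_{t+1}$ in (1) reads
$$
\langle H\Delta,\,w_{t+1}-w\rangle\le-\eta\langle g+G\Delta,\,w_{t+1}-w\rangle\qquad\text{for all }w\in\mathcal W_t. \tag{B.1}
$$
Taking $w=u$ gives $\|\Delta\|_H^2\le-\eta\langle g,\Delta\rangle\le h\|\Delta\|_H$. Hence $\|\Delta\|_2\le h/\sqrt\lambda\le\min\{h/\eta,\frac1{32}\}$, which proves the first claim.

**Expanding the square.** We have $V_{t+1}=\|z+\Delta\|_H^2+\|z+\Delta\|_{G(w_{t+1})}^2$. Since $w^\star\in\mathcal W_t$, the projection in (1) gives $\|z\|_H^2\le V_t$. By (B.1) with $w=w^\star$, after dropping $-2\eta\|\Delta\|_G^2$,
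$$
\begin{aligned}
\|z+\Delta\|_H^2&=\|z\|_H^2+2\langle H\Delta,z+\Delta\rangle-\|\Delta\|_H^2\\
&\le V_t-2\eta\langle g,z\rangle+\big(2h\|\Delta\|_H-\|\Delta\|_H^2\big)+2\eta a\|\Delta\|_G\\
&\le V_t-2\eta\langle g,z\rangle+h^2+2ah .
\end{aligned}
$$
Next, use Lemma A.1, the bound $e^y\le1+2y$ on $[0,1]$, and $1+2\alpha\le2\eta$:
$$
\|z+\Delta\|_{G(w_{t+1})}\le e^{\|\Delta\|_2}a+\|\Delta\|_2\le a+(1+2\alpha)\|\Delta\|_2\le a+2h .
$$
Together, these give $V_{t+1}\le V_t-2\eta\langle g,z\rangle+a^2+6ah+5h^2$. Since $6ah\le\frac\gamma3a^2+\frac{27}\gamma h^2$ and $\gamma\le1$,
$$
V_{t+1}\le V_t-2\eta\langle g,z\rangle+\Big(1+\frac\gamma3\Big)a^2+\frac{32}\gamma h^2. \tag{B.2}
$$

**Using convexity.** Convexity gives $\ell(w^\star)-\ell(m)\ge-\gamma\langle\nabla\ell(m),z\rangle$. Note that $m=u-(1-\gamma)z$ and $(1-\gamma)\alpha=\gamma$. By Lemma A.1 and $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,
$$
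\begin{aligned}
\frac{\ell(w^\star)-\ell(m)}\gamma+\langle g,z\rangle
&\ge\langle\nabla\ell(u)-\nabla\ell(m),z\rangle=\int_0^{1-\gamma}\|z\|^2_{G(u-yz)}\,dy\\
&\ge a^2\int_0^{1-\gamma}e^{-2\alpha y}\,dy=a^2\,\frac{1-e^{-2\gamma}}{2\alpha}\ge\frac{a^2}{1+3\alpha}.
\end{aligned}
$$
Multiply by $2\eta$ and use $\frac{2\eta}{1+3\alpha}\ge\frac{1+4\alpha}{1+3\alpha}\ge1+\frac\gamma3$. Then (B.2) becomes
$$
V_{t+1}\le V_t+\frac{2\eta}\gamma\big(\ell(w^\star)-\ell(m)\big)+\frac{32}\gamma h^2=V_t+\frac{2\eta}\gamma X_t .\qquad∎
$$

#### B.2.2. Proof of Lemma B.2

If $c_t=i$, then $e^{\ell(w^\star)-\ell(m)}=p_i(m)/p_i(w^\star)$, and $\|\nabla\ell(u)\|^2_{H^{-1}}$ equals $q_i:=\|x_i-\bar x(u)\|^2_{H^{-1}}$. We have $16\eta q_i\le64\eta/\lambda\le1$. Also $|m-u|_t\le(1-\gamma)\alpha\le1$, so $p_i(m)\le e^2p_i(u)$ by Lemma A.1. Therefore
$$
Z_t=\sum_ip_i(m)e^{16\eta q_i}\le1+32\eta\sum_ip_i(m)q_i\le1+32e^2\eta\sum_ip_i(u)q_i=1+32e^2\eta\operatorname{tr}(H^{-1}G(u)).
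$$
Finally, $G(u)\preceq e^{1/16}G(w_{t+1})$ by Lemma A.1 and the first claim of Lemma B.1, and $32e^{33/16}<252$. ∎

## C. Proof of Theorem 4.4

**Good event.** Theorem 4.1 applies to the warm-up copy. So, with probability at least $1-\delta/2$, we have $w^\star\in\mathcal W_t^{\rm w}$ for all $t$.

The set $\mathcal W_t^{\rm w}$ has diameter at most $2\zeta_t$ in the $H_t^{\rm w}$-norm. This includes the initial ball, because $2B\sqrt{\lambda^{\rm w}}\le\zeta_1$. Hence, in a planning round with $w^\star\in\mathcal W_t^{\rm w}$, condition (2) holds with $\alpha=2\zeta_t/(6\sqrt2\zeta_t)=1/(3\sqrt2)$.

Apply Theorem 4.1 to the main copy, frozen from the first round in which $w^\star\notin\mathcal W_t^{\rm w}$. Whether it is frozen in round $t$ is $\mathcal F_t$-measurable. A union bound shows that, with probability at least $1-\delta$, it is never frozen and $\|w_t-w^\star\|_{H_t}\le\beta_t$ for all $t$. We work on this event.

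**Warm-up rounds.** Writing the covariance as a sum over pairs gives, for $w\in\mathcal W$ and $i\in S_t$,
$$
G_t(w)=\sum_{j<k}p_{tj}(w)p_{tk}(w)(x_{tj}-x_{tk})(x_{tj}-x_{tk})^\top\succeq\kappa\,x_{ti}x_{ti}^\top . \tag{C.1}
$$
Each warm-up round therefore adds at least $\kappa/(72\zeta_T^2)$ to the sum in Lemma A.2 for the warm-up copy. So there are at most $144\zeta_T^2L/\kappa$ such rounds, and each has regret at most $1$.

**Optimism.** Fix a planning round. Write $R=R_t(S_t)$, $R^\star=\max_SR_t(S)$ and $\tilde R=\tilde R_t(S_t)$. Norms below are $H_t^{-1}$-norms, and $\mathbb E$ averages over $i\sim p_t(w^\star)$. Let $b_0=0$ and $b_i=U_{ti}-x_{ti}^\top w^\star$, so that $0\le b_i\le2\beta_T\|x_{ti}\|$.

For positive weights $v_i$, an assortment $S$ has revenue at least $\rho$ exactly when $\sum_{i\in S}v_i(r_{ti}-\rho)\ge\rho$. The same holds with strict inequalities. Thus every item of an optimal assortment has reward at least the optimal revenue, since otherwise deleting it would increase the revenue. It follows that raising the weights cannot lower the optimal revenue. Hence
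$$
R\le R^\star\le\tilde R,\qquad \tilde R\le r_{ti}\quad\text{for all }i\in S_t.
$$

**Planning rounds.** Let $\bar x=\bar x_t(w^\star)$ and $\varphi_t=\operatorname{tr}(H_t^{-1}G_t(w^\star))=\mathbb E\|x_{ti}-\bar x\|^2$. The definition of $\tilde R$ says that $\mathbb E[e^{b_i}(r_{ti}-\tilde R)]=0$. This gives the identity
$$
\tilde R-R=\mathbb E\big[(e^{b_i}-1)(r_{ti}-\tilde R)\big].
$$
Suppose first that $b_i\le1$ for all $i\in S_t$. Using $e^{b_i}-1\le2b_i$, then $\mathbb E[r_{ti}-R]=0$, and then the Cauchy–Schwarz and triangle inequalities,
$$
\tilde R-R\le4\beta_T\,\mathbb E\big[\|x_{ti}\|(r_{ti}-R)\big]=4\beta_T\,\mathbb E\big[(\|x_{ti}\|-\|\bar x\|)(r_{ti}-R)\big]\le4\beta_T\sigma_t\sqrt{\varphi_t}.
$$
If instead $b_i>1$ for some $i\in S_t$, then (C.1) gives $\tilde R-R\le1\le b_i^2\le4\beta_T^2\varphi_t/\kappa$. In either case,
$$
R^\star-R\le4\beta_T\sigma_t\sqrt{\varphi_t}+4\beta_T^2\varphi_t/\kappa .
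$$
By Lemmas A.1 and A.2, the sum of $\varphi_t$ over planning rounds is at most $\frac{33}{32}e^{2\alpha}L\le2L$. Summing with the Cauchy–Schwarz inequality and adding the warm-up rounds proves the theorem. ∎

## D. Discussion on the Conditions of Corollary 4.2

Both examples have $d=K=1$, a single offered item with feature $1$, and $w^\star=w_1=0$. Every round is an update round, and $\eta,\lambda$ are as in Corollary 4.2(i). On $[-1,1]$, both $G_t(w)$ and $|\nabla\ell_t(w)|$ lie between positive absolute constants. So $H_t=\Theta(t)$ in both examples.

**The search space must contain $w^\star$.** Take $\alpha=B=1$ and $\mathcal W_t=\{1\}$. The second part of (2) holds, but $\|w_t-w^\star\|_{H_t}=\Theta(\sqrt t)$ for $t\ge2$.

**The constant cannot be uniform as $\alpha\to0$.** Take $\alpha=B=1/n$ and $\mathcal W_t=[-\alpha,\alpha]$. The unconstrained step in round $n$ has length $\Theta(1/n)$, and its direction is a fair coin flip. With probability at least $\frac12$, it points away from $0$. In that case $|w_{n+1}|=\Omega(1/n)$, and so $\|w_{n+1}-w^\star\|_{H_{n+1}}=\Omega(n^{-1/2})$. However, for $t=n+1$ and $\delta=\frac14$, the expression $\alpha\sqrt{d\log(t/\delta)}+B\sqrt\lambda$ is only $\mathcal O(\sqrt{\log n}/n)$.
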